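# Mixed n-step MIR inequalities: A short proof of validity and of the facet theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sanjeevi and Kianfar [Discrete Optimization 9 (2012) 216–235] introduced the type I and type II mixed $n$-step MIR inequalities for the $n$-mixing set with $m$ rows. They assumed that the mixed rows have nonzero remainders and satisfy the $n$-step MIR conditions. They proved that both inequalities are then valid, that type I defines a facet, and that type II defines a face of dimension at least $n(m-1)$, which is a facet under two further conditions. We give a short, self-contained proof of all these statements under the same assumptions. After one unimodular change of variables, the $n$-step part of the validity proof amounts to dropping a nonnegative sum, and the type I facet is spanned by points with integer part $(1,\dots,1,0,\dots,0)$. Under the same assumptions, we also determine the exact dimension of the type II face.

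*Keywords:* Mixed $n$-step MIR; Mixing; Mixed integer programming; Facets; Unimodular transformation

## 1. Introduction

Many cutting planes for mixed integer programs come from facets of small structured sets. This paper concerns one such set, the *$n$-mixing set*

$$Q^{m,n}=\Big\{(y^1,\dots,y^m,v)\in(\mathbb Z\times\mathbb Z_+^{n-1})^m\times\mathbb R_+:\ \sum_{j=1}^n\alpha_jy^i_j+v\ge\beta_i,\ i=1,\dots,m\Big\},$$

where the $\alpha_j$ are positive reals and the $\beta_i$ are arbitrary reals.

Günlük and Pochet [1] described the convex hull of $Q^{m,1}$ by mixing the mixed integer rounding (MIR) inequalities of its rows. For a single row, Dash and Günlük [2] obtained the 2-step MIR inequality, and Kianfar and Fathi [3] the $n$-step MIR inequality. Sanjeevi and Kianfar [4] joined these two lines of work by introducing the mixed $n$-step MIR inequalities for $Q^{m,n}$. Bansal and Kianfar [5] later placed these inequalities in the larger family of $n$-step cycle inequalities. More recently, Yu and Küçükyavuz [6] rederived the results for $Q^{m,1}$ from $L^\natural$-convexity.

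The main result of [4] has three parts: validity (Theorem 2 there), the type I facet (Theorem 7), and the type II face and facet (Theorem 11). Its validity proof relies on an intermediate inequality from [3]. Its facet proofs use four computational lemmas about special points, and then determine the coefficients of a generic hyperplane by elimination, once for each type.

We prove all three parts under the hypotheses of [4], which are recalled in Section 2, and we assume no earlier result. The idea is to evaluate the integer expression in the $n$-step MIR inequality by Horner's rule and to take *all the intermediate values as coordinates*. In these coordinates, the $n$-step MIR conditions say exactly that each row bounds $v$ from below by an affine function with nonnegative coefficients. This gives validity (Section 3). It also makes a single chain of 0/1 vectors feasible, and this chain serves both types of inequality (Section 4). Thus the inequality from [3], the computations with products of ceilings, and both eliminations are avoided.

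Section 5 is not needed for this proof. There we use the same coordinates to find the exact dimension of the type II face.

## 2. Necessary background

Set $\beta_i^{(0)}=\beta_i$ and $\beta_i^{(j)}=\beta_i^{(j-1)}-\alpha_j\lfloor\beta_i^{(j-1)}/\alpha_j\rfloor$ for $j=1,\dots,n$. We abbreviate

$$c^i_j=\big\lceil\beta_i^{(j-1)}/\alpha_j\big\rceil,\qquad r_i=\beta_i^{(n)},\qquad r_0=0 .$$

Let $K$ be the nonempty set of rows to be mixed. As in [4], we assume throughout that $\beta_i^{(j-1)}/\alpha_j\notin\mathbb Z$ for $i\in K$ and all $j$, that is, the remainders are nonzero. For $i\in K$ we then have $c^i_j-1=\lfloor\beta_i^{(j-1)}/\alpha_j\rfloor$ for all $j$, and $c^i_j\ge1$ for $j\ge2$. After renumbering the rows, $K=\{1,\dots,k\}$ and

$$0<r_1\le\dots\le r_k<\alpha_n. \tag{1}$$

The *$n$-step MIR conditions* are

$$\alpha_jc^i_j\le\alpha_{j-1},\qquad j=2,\dots,n,\ i\in K. \tag{2}$$

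Nothing is assumed about the rows outside $K$. For $i\in K$, let

$$\phi^i(y^i)=\prod_{l=1}^nc^i_l-\sum_{j=1}^n\Big(\prod_{l=j+1}^nc^i_l\Big)y^i_j, \tag{3}$$

where empty sums are $0$ and empty products are $1$. The *type I* and *type II mixed $n$-step MIR inequalities* of [4] are, respectively,

$$v\ge\sum_{i=1}^k(r_i-r_{i-1})\phi^i(y^i), \tag{4}$$

$$v\ge\sum_{i=1}^k(r_i-r_{i-1})\phi^i(y^i)+(\alpha_n-r_k)\big(\phi^1(y^1)-1\big). \tag{5}$$

We write $\mathbf 1$ for the all-ones vector and $e_j$ for the $j$th unit vector of $\mathbb R^n$.

## 3. Validity of the mixed $n$-step MIR inequalities

For $i\in K$, replace $y^i$ by the vector $x^i=(x^i_1,\dots,x^i_n)$ defined by

$$x^i_j=c^i_jx^i_{j-1}-y^i_j,\quad j=1,\dots,n,\qquad\text{where }x^i_0:=1. \tag{6}$$

Unrolling the recursion gives $x^i_n=\phi^i(y^i)$.

For $i\notin K$, we only translate: $x^i=y^i-\lceil\beta_i/\alpha_1\rceil e_1$. Such a row and its sign constraints hold whenever $x^i\ge0$ and $v\ge0$.

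The map $y\mapsto x$ is affine and triangular, with integer coefficients and diagonal entries $\pm1$. It therefore maps $\mathbb Z^{mn}$ onto itself and preserves dimensions. From now on we describe the points of $Q^{m,n}$ by their coordinates $(x,v)$.

For $i\in K$, define

$$G^i(x^i)=\sum_{j=1}^{n-1}\big(\alpha_j-\alpha_{j+1}c^i_{j+1}\big)(x^i_j-1).$$

Note that $G^i(\mathbf 1)=0$, and that conditions (2) say that $G^i$ is nondecreasing in each variable.

**Lemma 1.** *For $i\in K$, the sign constraints $y^i_2,\dots,y^i_n\ge0$ and row $i$ of $Q^{m,n}$ are equivalent, respectively, to*

$$x^i_j\le c^i_jx^i_{j-1},\qquad j=2,\dots,n, \tag{7}$$

$$v\ge r_i+\alpha_n(x^i_n-1)+G^i(x^i). \tag{8}$$

**Proof.** By (6), $y^i_j=c^i_jx^i_{j-1}-x^i_j$, which gives (7). Substitute this into $\beta_i-\sum_j\alpha_jy^i_j$. The coefficient of $x^i_j$ is $\alpha_j-\alpha_{j+1}c^i_{j+1}$ for $j<n$, and $\alpha_n$ for $j=n$. At $x^i=\mathbf 1$ we have $y^i_j=\lfloor\beta_i^{(j-1)}/\alpha_j\rfloor$ for all $j$, so the value there is $r_i$. Hence $\beta_i-\sum_j\alpha_jy^i_j$ equals the right-hand side of (8). □

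Inequality (9) below is Lemma 1 of [4], where it is deduced from [3]. Here it follows directly from (7) and (8).

**Lemma 2.** *Suppose (2) holds, and let $(x,v)\in Q^{m,n}$ and $i\in K$. If $x^i_n\ge1$, then $x^i\ge\mathbf 1$. In all cases,*

$$v\ge r_i+\alpha_n(x^i_n-1). \tag{9}$$

**Proof.** By (7), $x^i_j>0$ implies $x^i_{j-1}>0$. So if $x^i_n\ge1$, integrality gives $x^i\ge\mathbf 1$. Then $G^i(x^i)\ge0$, and (8) implies (9). If $x^i_n\le0$, the right-hand side of (9) is negative. □

To treat both types together, we regard $v\ge0$ as an extra row, a familiar device for mixing sets (see, e.g., [7]). With the constant $x^0_n:=1$, it is inequality (9) for $i=0$. Inequalities (4) and (5) are then the cases $h=0$ and $h=1$ of

$$v-r_h\ \ge\ \sum_{i=h+1}^k(r_i-r_{i-1})\,x^i_n+(\alpha_n-r_k+r_h)(x^h_n-1). \tag{10}$$

The remaining step is the mixing argument of [1], which is also used in [4].

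**Theorem 3** ([4, Theorem 2]). *Under conditions (2), inequalities (4) and (5) hold at every point of $Q^{m,n}$.*

**Proof.** Fix $h\in\{0,1\}$ and $(x,v)\in Q^{m,n}$. Let $\lambda=\max\{x^i_n:h\le i\le k\}$, and let $p$ be the largest index attaining this maximum. Then $x^i_n\le\lambda$ for $h\le i\le p$, and $x^i_n\le\lambda-1$ for $p<i\le k$. The coefficients in (10) are nonnegative by (1), so its right-hand side is at most

$$(r_p-r_h)\lambda+(r_k-r_p)(\lambda-1)+(\alpha_n-r_k+r_h)(\lambda-1)=r_p-r_h+\alpha_n(\lambda-1).$$

By (9) for $i=p$, this is at most $v-r_h$. □

## 4. Facets defined by the type I and type II inequalities

For $h\in\{0,1\}$, let $F_h$ be the face of $conv(Q^{m,n})$ defined by (10). Increasing $v$ keeps a point feasible and makes (10) strict, so $F_h$ is a proper face. As the ambient space is $\mathbb R^{mn+1}$, the face $F_h$ is a facet as soon as $\dim F_h\ge mn$.

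**Definition 4.** Order the integer coordinates as $x^1_1,\dots,x^1_n,x^2_1,\dots,x^m_n$. For $\ell=0,\dots,mn$, let $P^\ell$ be the point whose first $\ell$ integer coordinates are $1$, whose other integer coordinates are $0$, and for which $v=r_t$, where $t=\min\{k,\lfloor\ell/n\rfloor\}$.

**Theorem 5** ([4, Theorem 7 and the first part of Theorem 11]). *Under conditions (2), the type I inequality (4) is facet-defining for $conv(Q^{m,n})$, and the face defined by the type II inequality (5) has dimension at least $n(m-1)$.*

**Proof.** We first check that $P^\ell\in Q^{m,n}$. The rows outside $K$ and their sign constraints hold because $x\ge0$. Each block $x^i$ is a nonincreasing 0/1 vector, so (7) holds. For $1\le i\le t$ we have $x^i=\mathbf 1$, and (8) reads $r_t\ge r_i$. For $t<i\le k$ we have $x^i_n=0$ and $G^i(x^i)\le0$, so the right-hand side of (8) is negative.

If $\ell\ge hn$, then $t\ge h$ and $x^h_n=1$. The right-hand side of (10) at $P^\ell$ then telescopes to $r_t-r_h=v-r_h$. Hence $P^{hn},\dots,P^{mn}\in F_h$.

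These points are affinely independent, since each has a $1$ in a coordinate where all its predecessors have $0$. Thus $\dim F_h\ge n(m-h)$, which proves both claims. □

**Theorem 6** ([4, second part of Theorem 11]). *The type II inequality (5) is facet-defining for $conv(Q^{m,n})$ if, in addition to (2),*

(a) $\lfloor\beta_1^{(j-1)}/\alpha_j\rfloor\ge1$, *that is,* $c^1_j\ge2$, *for $j=2,\dots,n$;*

(b) $r_k-r_1\ge\alpha_{j-1}-\alpha_jc^1_j$ *for $j=2,\dots,n$.*

**Proof.** For $j=1,\dots,n$, let $U^j$ be the point with $x^1=\mathbf 1+e_j$, with $x^i=\mathbf 1$ for $i\ge2$, and with

$$v=\begin{cases}r_k&\text{if }j<n,\\ r_1+\alpha_n&\text{if }j=n.\end{cases}$$

The first block satisfies (7) by (a). It satisfies (8) by (b) if $j<n$, and with equality if $j=n$. The other blocks are those of $P^{mn}$, and they remain feasible because $v\ge r_k$. Both sides of (10) with $h=1$ equal $r_k-r_1$ if $j<n$, and $\alpha_n$ if $j=n$. Hence $U^j\in F_1$.

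Among $P^n,\dots,P^{mn},U^1,\dots,U^n$, the point $U^j$ is the only one with $x^1_j\ne1$. So these $mn+1$ points of $F_1$ are affinely independent. □

This completes the proof of the main result of [4].

**Remark 1** (*Origin of the ingredients*). The quantity $x^i_j$ is the integer expression in the $j$-step MIR inequality of [3]. For rows in $K$, the blocks of $P^\ell$ and $U^j$ are images under (6) of vectors from Definitions 4 and 8 of [4]. Chains of 0/1 vectors are a classical tool in polymatroid theory [8], and they underlie the treatment of $Q^{m,1}$ in [6]. What we add is the use of all the $x^i_j$ as a coordinate system, together with the exact reformulation (7)–(8). It allows feasibility, tightness and affine independence to be checked by inspection.

**Example 1.** Take $\alpha=(31,10,3)$ and $(\beta_1,\beta_2)=(89,59)$, as in [4, Example 1]. Then $c^1=(3,3,3)$, $c^2=(2,3,3)$ and $(r_1,r_2)=(1,2)$. The two rows become

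$$v\ge x^1_1+x^1_2+3x^1_3-4,\qquad v\ge x^2_1+x^2_2+3x^2_3-3 .$$

The type I inequality is $v\ge x^1_3+x^2_3$. It is tight at the following seven points $(x^1,x^2;v)$:

$$(000,000;0),\ (100,000;0),\ (110,000;0),$$
$$(111,000;1),\ (111,100;1),\ (111,110;1),\ (111,111;2).$$

The type II inequality is $v\ge2x^1_3+x^2_3-1$. It is tight at the last four of these points and at $(211,111;2)$, $(121,111;2)$ and $(112,111;4)$. □

## 5. Dimension of the type II face

We now drop conditions (a) and (b). For $j=1,\dots,n$, let $s(j)$ be the largest $s\le j$ such that $s=1$ or $c^1_s\ge2$. Define $J\subseteq\{1,\dots,n\}$ as follows:

- an index $j<n$ belongs to $J$ if and only if $\alpha_{s(j)}-\alpha_{j+1}c^1_{j+1}\le r_k-r_1$;
- the index $n$ belongs to $J$ if and only if $\alpha_{s(n)}=\alpha_n$.

**Theorem 7.** *Under conditions (2), the face defined by (5) has dimension exactly $n(m-1)+|J|$. In particular, it is a facet if and only if $J=\{1,\dots,n\}$.*

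**Proof.** Let $w^j=\mathbf 1+e_{s(j)}+\dots+e_j$. By the choice of $s(j)$, this vector satisfies (7) for $i=1$. Since $c^1_l=1$ for $s(j)<l\le j$, the sum defining $G^1$ telescopes:

$$G^1(w^j)=\alpha_{s(j)}-\alpha_{j+1}c^1_{j+1}\quad(j<n),\qquad G^1(w^n)=\alpha_{s(n)}-\alpha_n .$$

*Lower bound.* For $j\in J$, replace the first block of $U^j$ by $w^j$. The new block satisfies (8) by the definition of $J$, and neither side of (10) changes. So the new point lies in $F_1$. Append these points to $P^n,\dots,P^{mn}$ in increasing order of $j$. The point for $j$ is the first in the list with $x^1_j\ne1$, so each one raises the dimension by one.

*Upper bound.* Let $(x,v)\in Q^{m,n}\cap F_1$. We show that $x^1_j=1$ for all $j\notin J$.

Take $\lambda$ and $p$ as in the proof of Theorem 3, and let $q$ be the least index in $K$ with $r_q=r_p$. Equality holds throughout that proof. Hence $v=r_p+\alpha_n(\lambda-1)$, which forces $\lambda\ge1$ because $v\ge0$. Moreover $x^1_n=x^q_n=\lambda$, because $1\le q\le p$ and both variables have positive coefficients in (10). Lemma 2 and (8) now give

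$$x^1\ge\mathbf 1,\qquad x^q\ge\mathbf 1,\qquad G^1(x^1)\le r_p-r_1\le r_k-r_1,\qquad G^q(x^q)\le0 .$$

Suppose $x^1_j\ge2$. Then (7) gives $x^1\ge w^j$, and so $G^1(w^j)\le r_k-r_1$. If $j<n$, this says that $j\in J$.

If $j=n$, write $s=s(n)$. The same inequality and (1) give $\alpha_s<2\alpha_n$. By (2), the $\alpha_l$ are nonincreasing, and $c^q_l\le\alpha_{l-1}/\alpha_l\le\alpha_s/\alpha_n<2$ for $s<l\le n$. Thus $c^q_l=1$ for these $l$. As $x^q_n=x^1_n\ge2$, (7) gives $x^q\ge w^n$. Therefore

$$0\ge G^q(x^q)\ge G^q(w^n)=\alpha_s-\alpha_n\ge0,$$

and $n\in J$.

The face $F_1$ is the convex hull of $Q^{m,n}\cap F_1$, so it satisfies the $n-|J|$ equations $x^1_j=1$, $j\notin J$. It also satisfies (10) with equality, and only this last equation involves $v$. Hence $\dim F_1\le mn-(n-|J|)$. □

Since $\alpha_{s(j)}\ge\alpha_j$, Theorem 7 shows that, under (2), condition (b) is necessary for (5) to define a facet. Condition (a) is not necessary, as the next example shows.

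**Example 2.** Let $\alpha=(10,9,4)$, $(\beta_1,\beta_2)=(5,7)$ and $k=m=2$. Then $c^1=c^2=(1,1,2)$ and $(r_1,r_2)=(1,3)$, so (2) holds and (a) fails. Here $s(1)=s(2)=1$ and $s(3)=3$. Since $10-9\le2$ and $10-8\le2$, we have $J=\{1,2,3\}$, and (5) defines a facet. □

## 6. Concluding remarks

The substitution (6) turns the slacks of the $n$-step MIR conditions into the coefficients of the functions $G^i$. When these conditions hold, $G^i\ge0$ above $\mathbf 1$, which gives validity, and $G^i\le0$ below $\mathbf 1$, which makes the chain $P^0,\dots,P^{mn}$ feasible. Lemma 1 treats one row at a time, so it may also help to shorten the facet proofs for the continuous multi-mixing set of [5]. We have not pursued this.

## References

[1] O. Günlük, Y. Pochet, Mixing mixed-integer inequalities, Mathematical Programming 90 (2001) 429–457.

[2] S. Dash, O. Günlük, Valid inequalities based on simple mixed-integer sets, Mathematical Programming 105 (2006) 29–53.

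[3] K. Kianfar, Y. Fathi, Generalized mixed integer rounding inequalities: facets for infinite group polyhedra, Mathematical Programming 120 (2009) 313–346.

[4] S. Sanjeevi, K. Kianfar, Mixed $n$-step MIR inequalities: Facets for the $n$-mixing set, Discrete Optimization 9 (2012) 216–235.

[5] M. Bansal, K. Kianfar, $n$-Step cycle inequalities: facets for continuous multi-mixing set and strong cuts for multi-module capacitated lot-sizing problem, Mathematical Programming (2015), doi:10.1007/s10107-015-0906-1.

[6] Q. Yu, S. Küçükyavuz, Convexification of classes of mixed-integer sets with $L^\natural$-convexity, arXiv:2511.19754.

[7] Y. Pochet, L.A. Wolsey, Production Planning by Mixed Integer Programming, Springer, New York, 2006.

[8] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: Combinatorial Structures and Their Applications, Gordon and Breach, New York, 1970, pp. 69–87.
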